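# The size and expressiveness of modular Behavior Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs to write a Finite State Machine (FSM) as a Behavior Tree (BT) whose subtrees can still be read in isolation. We call a BT *modular* if it runs Actions in one branch at a time and resets every subtree that finishes or is preempted. Its control flow nodes are otherwise arbitrary. Take an FSM with $n$ reachable states carrying distinct actions. The smallest equivalent modular BT with bounded branching and an $m$-valued auxiliary variable has $2^{\Theta(\log n+\rho/m)}$ Action leaves, where $\rho$ is a new parameter, the *reactive rank*. If Conditions may also read a clock and the last $b\le n$ inputs, the worst-case exponent is $\Theta(\log n+n/(mb))$. Finally, fix the input set and forbid auxiliary variables and Parallel nodes. A family of FSMs then has modular BTs over one finite library of finite-state nodes, with any finite number of return values, exactly when its minimal state graphs have bounded cop number. With eight inputs and two actions, no such library expresses every FSM.

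## I. Introduction

A robot with several skills needs a rule for switching between them. Two common ways of writing that rule are the Finite State Machine and the Behavior Tree [2]. The usual case for BTs is that each subtree is a behavior in its own right, so a large controller can be understood one piece at a time. A designer therefore needs to know which tasks can be written in this way, and how large the result will be.

Biggar, Zamani and Shames [1] gave this question a formal setting. They showed that BTs without auxiliary variables are less expressive than FSMs, even with the standard memory nodes. A variable holding the FSM state closes the gap [3], but the subtrees then have no meaning on their own. They argued that readability trades off against expressiveness. They left open whether some other extension of BTs could match FSMs, and suggested that such an extension would be no easier to read than an FSM.

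Structured programming faced the same issue. Böhm and Jacopini [4] showed that jumps can always be removed, and Knuth [5] asked when removing them is worthwhile. For BTs the second question is difficult to state, because users may define their own nodes. A theorem about one list of nodes says nothing about the next extension.

We therefore let nodes compute anything, and restrict only how they treat their subtrees. A BT is *modular* if it runs Actions in one branch at a time and resets a subtree whenever it finishes or is preempted. We measure size by the number of Action leaves, and obtain three results.

1. **The size of the smallest tree** (Theorem IV.3). Let an FSM have $n$ reachable states with distinct actions. With bounded branching and an $m$-valued variable, its smallest modular BT has size $2^{\Theta(\log n+\rho/m)}$. The reactive rank $\rho$ counts the nested reactive controllers needed to break all cycles of the FSM. When transitions can be triggered independently, $\rho$ is within a factor two of the cycle rank of the FSM diagram.

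2. **Conditions on the past** (Theorem IV.7). With bounded branching, a clock and access to the last $b\le n$ inputs, the worst-case size is $2^{\Theta(\log n+n/(mb))}$. The lower bound holds even if a subtree taking control knows the whole history except the input received $b$ steps earlier.

3. **Finite sets of nodes** (Theorem IV.9). Fix the inputs, and forbid variables and Parallel nodes. A family of FSMs has modular BTs over a finite library of finite-state nodes if and only if its minimal state graphs have bounded cop number. The library may use return values beyond Success and Failure. Tracking a position on grids of growing size is beyond every such library.

These results prove the trade-off proposed in [1] for modular extensions of BTs, with the size of the tree and of its nodes standing in for readability.

Section II reviews earlier work. Section III defines modular BTs and the reactive rank. Section IV contains the results, and Section V concludes.

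## II. Related Work

Our starting point is the hierarchy of [1]. Serbinowska et al. [6] later showed that BTs with an unbounded blackboard are Turing-complete, and Iovino et al. [7] compared BTs and FSMs as designs for robotic tasks. Additional return values appear in the $k$-BTs of [8]. A different notion of modularity, for reactive architectures, is studied in [9].

The closest results concern programs. Kosaraju [10] separated many control structures, and ten Cate and Kappé [11] proved that no finite set of regular control flow operations generates all deterministic control flow. Theorem IV.9 gives an analogue for BTs, where a node can preempt its child and can compute while the child runs. It also identifies exactly which families a finite library can express.

Exponential costs of structuring are known for programs [12], reducible flow graphs [13] and regular expressions [14]. Gruber and Holzer [15] derive such bounds from Eggan's cycle rank [16]. These bounds do not transfer to BTs, because a subtree can start at any of its leaves, depending on the input. For example, the FSM whose input names its next state has a complete diagram, the hard case in [13], [14]. Yet it is a memoryless BT with one Action per state. The reactive rank modifies cycle rank to account for this.

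We borrow several techniques. The balanced splitting in our lower bounds is in the spirit of [15]. Our upper bound adapts node splitting with multi-level exits [17]. The estimate in Theorem IV.7 is the one-dimensional case of the argument for the Lovász local lemma [18]. The cop game is that of [19], without monotonicity. Lemma IV.8 uses submodular uncrossing, and related exchange arguments for this game appear in [20].

## III. Formalising modular Behavior Trees

Fix finite sets $\Sigma$ of inputs and $\mathcal A$ of actions. One input arrives at each *step*, and a finite sequence of inputs is a *history*. Following [1], an *action selection mechanism* (ASM) assigns an action to each nonempty history. Two architectures are *equivalent* if they have the same ASM. Logarithms are to base two.

### A. Finite State Machines

An FSM $M$ has a finite state set $Q$, an initial state $q_0$, a transition map $\delta:Q\times\Sigma\to Q$, and an action for each state. On a history $h$ it selects the action of $\delta(q_0,h)$. A state is *reachable* if some nonempty history leads to it. When different states have different actions, we say that $M$ has *distinct actions* and identify each state with its action.

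In [1], an FSM is *given by a diagram*. This is a loopless directed graph on $Q$ in which each input triggers at most one arc out of each state. Triggered arcs are followed until none remains, which is assumed to happen, and $\delta(q,x)$ is the end of this path. Our general results allow any $\delta$. Our hard examples are given by diagrams.

### B. Behavior Trees

A BT is a rooted tree whose leaves are Actions. We treat Conditions, and any other subtrees without Actions, as part of their parent. A leaf has no memory, and its return value is a function of the current input.

An internal node is any deterministic, terminating procedure with a private memory. When ticked, it may read the current input, use its memory, and tick or reset its children. It then returns Running or some other value. We call one such execution a *call*. The parent sees only the returned value. *Resetting* a subtree restores every private memory in it to its initial value.

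Nodes may also share two kinds of storage:

- an auxiliary variable $v\in\{1,\dots,m\}$, where $m=1$ means that there is no variable;
- finitely many *latches*, which are bits that can be set but never cleared.

Latches model the eternal memory Decorator of [1], and Conditions such as "have opened door".

The root is ticked once per step. We require that some leaf is ticked, and the last one ticked is *selected*. Control *enters* a subtree $U$ at step $t\ge2$ if the selected leaf lies in $U$ at step $t$ but not at step $t-1$.

The *size* of a BT is its number of leaves. Its *branching* is the largest number of children of a node. Some limit on branching is needed, since a single node with $n$ children could simply be the FSM.

### C. Modularity

**Definition III.1.** A BT is *modular* if it obeys the following rules.

- **(R1)** A subtree is reset when it returns a value other than Running, and at the end of any step in which it is not ticked.
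- **(R2)** When a child returns Running, its parent either resets it at once or returns Running without ticking anything further.
- **(R3)** A call that returns Running has ticked a leaf.

Sequence and Fallback, with or without memory, obey these rules provided preempted subtrees are reset. Wide versions of these nodes are nestings of binary ones, so they need only branching two. Negation, eternal memory, and counters or timeouts that tick their child while running also fit. So does a Parallel node with Actions in only one branch, if it returns Running only when that branch does. Its other branches then count as private memory.

An internal node is *active* after a step if it returned Running in that step and was not subsequently reset. By (R2), its ancestors are then active, and no leaf was ticked after it returned. By (R3), the selected leaf lies below it. Hence the active nodes form a path from the root, possibly empty, and all other nodes hold their initial memory.

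Rules (R1) and (R2) also reset a subtree between any two calls in one step. Every call therefore starts from initial memory, except possibly the first call to a node that was active after the previous step.

**Lemma III.2.** *Let $U$ be a subtree of a modular BT, and fix the values of the latches. There are maps $g_1,\dots,g_m:\Sigma\to\mathcal A$ with the following property. If control enters $U$ on input $x$, and the latches keep these values throughout the step, then the selected action is one of $g_1(x),\dots,g_m(x)$.*

*Proof.* Let $g_i(x)$ be the last action ticked when $U$ is called from initial memory on input $x$ with $v=i$. Choose it arbitrarily if there is none. When control enters $U$, its root was not active after the previous step. So the call that ticks the selected leaf starts from initial memory. ∎

### D. Reactive rank

A map $g:\Sigma\to\mathcal A$ is a reactive ASM in the sense of [1]. Lemma III.2 says that, given $v$, a subtree is reactive at the moment it takes control. This suggests a measure of how far an FSM is from being reactive.

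Let $M$ have distinct actions. A *move* is a pair $(q,x)$, viewed as an arc from $q$ to $\delta(q,x)$. A map $g:\Sigma\to Q$ *predicts* this move if $g(x)=\delta(q,x)$. For a set $E$ of moves and a set $\Gamma$ of maps, $E-\Gamma$ consists of the moves of $E$ that no map in $\Gamma$ predicts.

Each strongly connected component of the graph $(Q,E)$ with at least two states determines a *component* of $E$. This is the set of moves of $E$ with both ends in it.

**Definition III.3.** A set $E$ of moves has rank at most $0$ if it has no components. It has rank at most $j+1$ if every component $C$ admits a map $g$ such that $C-\{g\}$ has rank at most $j$. We write $\rho(E)$ for the least such bound. The *reactive rank* $\rho(M)$ is the rank of the set of all moves.

Constant maps show that the rank is finite, and it equals the largest rank of a component. If $E'\subseteq E$, each component of $E'$ lies in a component of $E$, so induction gives $\rho(E')\le\rho(E)$. Applying the definition once for each map in $\Gamma$ then gives

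$$\rho(E)\le|\Gamma|+\rho(E-\Gamma).\tag{1}$$

If $\delta(q,x)$ depends only on $x$, then $\rho(M)\le1$.

## IV. Expressiveness and size

We first show that the reactive rank determines the size of the smallest modular BT up to a polynomial. We separate the two bounds as lemmas, since we reuse the construction later.

**Lemma IV.1.** *Let $M$ have distinct actions, with all states reachable. An equivalent modular BT with branching at most $d$ and an $m$-valued variable has size at least $2^{\rho(M)/(dm)}$.*

*Proof.* Assume $\rho(M)>0$, and let $C_0$ be a component of that rank. Among nonempty histories ending in a state of $C_0$, choose $h_0$ with the most latches set. No latch changes when $h_0$ is extended by moves of $C_0$. We consider only such extensions, and use Lemma III.2 with these latch values.

*Claim.* Let $C\subseteq C_0$ be a strongly connected set of moves on at least two states, and let $h$ end in a state of $C$. Suppose a set $L$ contains the leaf selected on $h$ and on every extension of $h$ by moves of $C$. Then $\rho(C)\le dm\log|L|$.

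We use induction on $|L|$. Since $C$ has two states, $|L|\ge2$. Let $z$ be the lowest node with more than half of $L$ below it. This node is internal. Let $U_1,\dots,U_r$ be the subtrees at its children. Then $L$ splits into the sets

$$L\cap U_1,\quad\dots,\quad L\cap U_r,\quad L\setminus(U_1\cup\dots\cup U_r),\tag{2}$$

each of size at most $|L|/2$. Let $\Gamma$ consist of the at most $dm$ maps that Lemma III.2 gives for the $U_i$. Control cannot enter any $U_i$ during a move of $C-\Gamma$.

Take a component $C'$ of $C-\Gamma$, and extend $h$ within $C$ to a history $h'$ ending in a state of $C'$. Suppose that $h'$, or some extension of it within $C'$, selects a leaf outside all the $U_i$. Then so does every further extension within $C'$. If there is no such history, all extensions of $h'$ within $C'$ select leaves in a single $U_i$.

In either case the induction hypothesis applies to $C'$ and one of the sets in (2). Thus $\rho(C-\Gamma)\le dm(\log|L|-1)$, and (1) proves the claim.

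Now apply the claim to $C_0$, $h_0$ and the set of all leaves. ∎

**Lemma IV.2.** *An FSM $M$ with $n$ states and distinct actions has an equivalent modular BT with branching at most two, an $m$-valued variable, no latches, and size at most $n^2\,2^{\rho(M)/m}$.*

*Proof.* We first choose the maps and then build the tree.

*Choosing the maps.* Let $C$ be a component on $n_C$ states, and put $C^0=C$. For $i=1,\dots,m$, choose $g_i$ with

$$\rho(C^{i-1}-\{g_i\})\le\rho(C^{i-1})-1.$$

Let $C^i$ be the component of $C^{i-1}-\{g_i\}$ on more than $n_C/2$ states, and stop early if there is none. Let $\Gamma(C)$ be the set of chosen maps.

A component of $C-\Gamma(C)$ on more than $n_C/2$ states lies in each of $C^1,\dots,C^m$. Its rank is therefore at most $\rho(C)-m$. Hence the quantity

$$\lceil\rho(C)/m\rceil+\lfloor\log n_C\rfloor$$

drops by at least one on passing from $C$ to any component of $C-\Gamma(C)$. It is at least two for every component. A sequence of components nested in this way thus has length at most $D=\rho(M)/m+\log n$.

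*Blocks.* We say that a subtree *returns the move* $(q,x)$ if, on input $x$ with $M$ previously in $q$, it ticks no leaf and returns the value $q$.

Let $E$ be a set of moves inside a set $P$ of states. We build a list $B(P,E)$ of subtrees, called *blocks*. Each state in $P$ has a *home* block, and each block *catches* certain moves. A home block may be started when $M$ has just reached its state. Any block may be started when $M$ makes a move that it catches, after a suitable value is written to $v$. We maintain the following property.

> (∗) A block started in either way selects the state of $M$ at every step, until it returns a state-changing move from a state in $P$. If that move is in $E$, a later block in the list catches it.

A list $B_1,\dots,B_r$ is assembled into a *chain*, the binary tree $(\cdots((B_1,B_2),B_3)\cdots,B_r)$. Each binary node remembers its running child and ticks it. If the left child returns a move that the right child catches, the node starts the right child. Every other return value is passed upwards. By (∗), the chain of $B(P,E)$ never returns a move of $E$.

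*Building the list.* Order the strongly connected components $P_1,P_2,\dots$ of $(P,E)$ so that moves between them go forwards. The list has one segment for each $P_i$, in this order.

If $P_i=\{q\}$, its segment is a single Decorator above the Action $q$. This is the home of $q$. It ticks $q$ and returns Running when started, and does the same while $\delta(q,x)=q$. Otherwise it returns the move.

If $|P_i|\ge2$, let $C$ be its component and write $\Gamma(C)=\{g_1,g_2,\dots\}$. The segment is $B(P_i,C-\Gamma(C))$, which supplies the homes, followed by one *loop block*. The loop block is a Decorator above the chain of a second copy of that list. It catches the moves of $C$ predicted by $\Gamma(C)$.

To start the loop block on a move predicted by $g_j$, we set $v=j$. The binary nodes of its chain then route the tick to their copy of the home of $g_j(x)$. Whenever the chain returns a move that the loop block catches, the Decorator restarts the chain in the same way. It passes all other values upwards.

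Finally, the home of each $q\in P_i$ also catches the moves of $E$ that reach $q$ from an earlier component.

*Correctness and size.* We check (∗) by induction on the nesting. A loop block never returns a move of $C$, because its chain handles $C-\Gamma(C)$ and its Decorator handles the rest. A move of $C$ returned from the first copy is caught later in that copy or by the loop block. A move of $E$ that leaves $P_i$ is caught in a later segment. In every case the catching block begins by selecting the new state of $M$.

The required BT is the chain for $Q$ and the set of all moves, with the first tick routed to the home of $\delta(q_0,x)$. It obeys (R1)–(R3) and always returns Running. Each level of nesting doubles the number of copies of a state, so the size is at most $n2^D$. ∎

The construction uses states as return values. If only Success and Failure are available, each node can instead track the state of $M$ privately, since it knows that state when it is started.

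**Theorem IV.3 (The size of modular BTs).** *Let $M$ have $n$ states, all reachable and with distinct actions. Let $d\ge2$ and $m\ge1$. Let $s$ be the least size of an equivalent modular BT with branching at most $d$ and an $m$-valued variable. Then*

$$\max\{n,\;2^{\rho(M)/(dm)}\}\;\le\;s\;\le\;n^2\,2^{\rho(M)/m}.$$

*In particular, for fixed $d$, $\log s=\Theta(\log n+\rho(M)/m)$.*

*Proof.* Every state needs a leaf. The other bounds are Lemmas IV.1 and IV.2. ∎

### A. Size versus the FSM diagram

A designer usually sees an FSM as a diagram. We now show that the diagram alone often determines the reactive rank up to a factor of two.

The *cycle rank* $\operatorname{cr}(G)$ of a loopless directed graph is defined recursively [16]. It is $0$ if $G$ is acyclic. It is $1+\min_u\operatorname{cr}(G-u)$ if $G$ is strongly connected with at least two vertices. Otherwise it is the maximum over the strongly connected components. Deleting a vertex lowers it by at most one.

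A *matching* is a set of arcs with pairwise disjoint ends. An FSM given by a diagram has *independent triggers* if, for every matching, some input $x$ satisfies $\delta(u,x)=u'$ for all its arcs $(u,u')$. This holds when arcs are triggered by the return value of the action they leave, and every combination of return values causing finitely many transitions is an input. The separating example of [1] has this form.

**Theorem IV.4.** *Let $M$ have distinct actions and be given by a diagram $G$. Then $\rho(M)\le\operatorname{cr}(G)$. If $M$ has independent triggers, then also $\operatorname{cr}(G)\le2\rho(M)$.*

*Proof.* For $S\subseteq Q$, let $E_S$ consist of the moves whose triggered paths lie in $S$. We show $\rho(E_S)\le\operatorname{cr}(G[S])$ by induction on $|S|$.

The paths of a component $C$ of $E_S$ lie in one strongly connected component $S'$ of $G[S]$. Choose $u\in S'$ whose deletion lowers the cycle rank of $G[S']$. The map $g(x)=\delta(u,x)$ predicts every move whose path meets $u$. Hence $C-\{g\}\subseteq E_{S'\setminus\{u\}}$, and the first bound follows.

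Now assume independent triggers. Call an arc $(u,u')$ *blocked* by $\Gamma$ if every move from $u$ to $u'$ is predicted by a map in $\Gamma$. A matching of blocked arcs has at most $|\Gamma|$ arcs. Indeed, one input $x$ realises all of them, and their distinct heads must all be values $g(x)$ with $g\in\Gamma$.

Write $E[S]$ for the moves with both ends in $S$.

*Claim.* If $N$ is a matching blocked by $\Gamma$, the set $S$ avoids its ends, and $\rho(E[S]-\Gamma)\le j$, then

$$\operatorname{cr}(G[S])\le2(j+|\Gamma|-|N|).$$

We use induction on $j$. Take a maximal matching $N'$ of blocked arcs inside $S$, and delete its ends to obtain $S_1$. Then $|N|+|N'|\le|\Gamma|$, and

$$\operatorname{cr}(G[S])\le2|N'|+\operatorname{cr}(G[S_1]).$$

If $G[S_1]$ is acyclic, we are done. Otherwise let $S'$ be a strongly connected component of it with the largest cycle rank. No arc inside $S'$ is blocked, so $E[S']-\Gamma$ is strongly connected on $S'$. Hence $j\ge1$, and removing the moves predicted by some map $g$ brings its rank to at most $j-1$. The induction hypothesis for $\Gamma\cup\{g\}$, $N\cup N'$ and $S'$ gives

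$$\operatorname{cr}(G[S'])\le2(j+|\Gamma|-|N|-|N'|).$$

This proves the claim. Taking $S=Q$ and $\Gamma=N=\emptyset$ finishes the proof. ∎

**Corollary IV.5.** *Consider a family of FSMs given by diagrams, with reachable states, distinct actions and independent triggers. It has modular BTs of polynomial size and bounded branching, without auxiliary variables, if and only if its $n$-state diagrams have cycle rank $O(\log n)$.*

Diagrams of bounded treewidth meet this condition (see [22]). The complete diagram has cycle rank $n-1$. With independent triggers it therefore needs at least $2^{(n-1)/(2dm)}$ leaves, whatever nodes are invented. For bounded branching, polynomial size then requires $m=\Omega(n/\log n)$. The variable in the standard translation [3] uses about $\log n$ bits, and no polynomial-size modular translation with bounded branching can save more than $\log\log n+O(1)$ of them.

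### B. Conditions that depend on the past

Memory can also be placed in Conditions, as discussed in [1]. A BT might also suspend a preempted subtree and resume it later. We cover both possibilities with a weaker assumption than modularity. It applies to any tree that deterministically selects one leaf per step.

**Definition IV.6.** Let $m,b\ge1$. A tree is *$(m,b)$-blind* if, for each subtree $U$ and step $t>b$, there is a set $F_{U,t}$ of at most $m$ actions such that:

- $F_{U,t}$ is determined by the inputs $x_1,\dots,x_t$ other than $x_{t-b}$;
- along every infinite input sequence, for all sufficiently large $t$, if control enters $U$ at step $t$ then the selected action is in $F_{U,t}$.

Say that a modular BT has *look-back $b$* if its nodes may also read the step number $t$ and the inputs $x_{t-b+1},\dots,x_t$. With an $m$-valued variable, such a BT is $(m,b)$-blind. To see this, apply the proof of Lemma III.2 with the latch values after step $t-b-1$. These are eventually the current values.

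Suspension is covered in a similar way. Suppose each subtree is ticked at most once per step. Suppose also that its memory is either unchanged or reset in any step where it does not contain the selected leaf. On entry at step $t$, its memory is then either initial or as it was after step $t-2$. With an $m$-valued variable, the tree is $(2m,1)$-blind.

Our hard example is a robot that keeps its heading by adding up its turns. The FSM $D_n$ has states and inputs $\mathbb Z_n\times\mathbb Z_2$, distinct actions, and initial state $(0,0)$. In state $(q,i)$, the input $(y,j)$ triggers an arc to $(q+y,j)$ if $j\ne i$. Otherwise it triggers nothing. The bit $j$ thus marks a new reading.

**Theorem IV.7.**

*(a) For $n\ge2$, every $(m,b)$-blind tree equivalent to $D_n$ with branching at most $d$ has size greater than $2^{\,n/(e\,d\,m\,(b+1))}$.*

*(b) Every FSM with $n$ states has an equivalent modular BT with branching at most two, an $m$-valued variable, look-back $b$, and size at most $2n^4b^2\,2^{n/(mb)}$.*

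*Proof.* (a) Let the tree have $N$ leaves. Split the set of all leaves as in (2), and continue splitting the nonempty parts until they are singletons. When a set $L$ is split, call the subtrees $U_i$ its *guards*. A leaf $\lambda$ lies in at most $\log N$ sets that are split. Let $\mathcal U(\lambda)$ consist of their guards, so $|\mathcal U(\lambda)|\le d\log N$.

Put $K=dm\log N$, and suppose for a contradiction that $eK/n\le1/(b+1)$.

Supply the inputs $(y_t,\,t\bmod2)$, with the $y_t$ independent and uniform. The heading at step $t$ is $y_1+\dots+y_t$. Let $\lambda_t$ be the selected leaf. Call a step $t\ge b+2$ *bad* if the state at that step lies in

$$\bigcup_{U\in\mathcal U(\lambda_{t-b-1})}F_{U,t}.$$

This set has at most $K$ elements and does not depend on $y_{t-b}$. Given all the other readings, the heading is uniform. So, given the first $t-b-1$ readings, step $t$ is bad with probability at most $K/n$.

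Let $p_t$ be the probability that no step up to $t$ is bad. Then $p_t=1$ for $t\le b+1$, and thereafter

$$p_t\ge p_{t-1}-\frac Kn\,p_{t-b-1}.$$

We show by induction that $p_t\ge\frac b{b+1}\,p_{t-1}$. The earlier instances give $p_{t-b-1}\le(1+1/b)^b\,p_{t-1}\le e\,p_{t-1}$. Hence $p_t\ge(1-eK/n)\,p_{t-1}$, as required.

Every $p_t$ is therefore positive. By König's lemma there is an infinite sequence of readings with no bad step.

Along this sequence, suppose the selected leaf eventually stays in a set $L$ that is split. For large $t$, the guards of $L$ belong to $\mathcal U(\lambda_{t-b-1})$, so control no longer enters any of them. It can then change between the parts of $L$ at most once, by leaving a guard. Thus it eventually stays in one part.

Repeating this argument shows that the selected leaf is eventually constant. But the state of $D_n$ changes at every step, because its second coordinate alternates. This is a contradiction.

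(b) Divide time into periods of $b$ steps. With look-back $b$, every node can read the pair $(j,w)$, where $j\in\{1,\dots,b\}$ is the position in the current period and $w$ lists the $j$ inputs of that period so far.

Define an FSM $M'$ with these pairs as inputs. Its states, which are also its actions, are the triples $(i,s,q)\in\{1,\dots,b\}\times Q\times Q$. It starts in $(b,q_0,q_0)$. On input $(j,w)$, the state $(i,s,q)$ moves to

$$(j,s,\delta(s,w))\ \text{ if } j=i+1,\qquad(1,q,\delta(q,w))\ \text{ if } i=b\text{ and }j=1.$$

In all other cases it stays fixed. On the pairs arising from a history, the third coordinate is the state of the original FSM.

Cover $Q$ by $\lceil n/b\rceil$ lists $(s_1,\dots,s_b)$. For each list define

$$g(j,w)=(j,\,s_j,\,\delta(s_j,w)).$$

Every cycle of state-changing moves of $M'$ contains consecutive moves into $(1,s,\cdot),\dots,(b,s,\cdot)$ with the same $s$. Some list has $s=s_j$, and its map predicts the $j$th of these moves. By (1), $\rho(M')\le\lceil n/b\rceil$.

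Apply Lemma IV.2 to the $n^2b$ states of $M'$. Then relabel each leaf $(i,s,q)$ with the action of $q$. ∎

Every state of $D_n$ also needs its own leaf. So for bounded branching and $b\le n$, the worst FSM with at most $n$ states needs $2^{\Theta(\log n+n/(mb))}$ leaves. In the worst case, a clock and a complete record of the last $b$ inputs are worth about as much as $\log b$ further bits of auxiliary variable.

### C. Can a finite set of nodes be enough?

So far a node could have any amount of memory. In practice, trees are assembled from a fixed set of nodes. In this subsection there is no auxiliary variable and no look-back, although latches remain available.

The *status* of an active node consists of its memory and the identity of its active child, if any. A modular BT is *$k$-bounded* if each internal node has at most $k$ statuses and at most $k$ return values other than Running. Let $\mathbf{BT}_k$ be the set of their ASMs.

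A *finite library* is a finite set of node types, each with a fixed number of children, finite memory and finitely many return values. In a modular BT over a library, we require (R1)–(R3) of every library node, including those in subtrees without Actions. Such subtrees never return Running, so they retain no private memory. This excludes Parallel nodes that keep several branches running.

All modular BTs over a given finite library are then $k$-bounded for one $k$. In particular, the class $\mathbf{mBT}$ of [1] lies in $\mathbf{BT}_2$ when preempted memory nodes are reset.

For an ASM $f$, identify two histories $h,h'$ if $f(hw)=f(h'w)$ for every nonempty $w$. The *state graph* $G_f$ has these classes as vertices, with an arc from the class of $h$ to the class of $hx$ for each input $x$. It is the graph of the minimal Mealy machine for $f$, and it is finite exactly when $f$ comes from an FSM.

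The *cop number* $\operatorname{cn}(G)$ is defined by a game [19]. The cops occupy a set $X$ of vertices, initially empty, and a visible robber occupies a vertex outside $X$. In each round the cops announce their next set $X'$. The robber then follows a directed path, possibly of length zero, that avoids $X\cap X'$ and ends outside $X'$. If there is no such path, the robber is caught. The cop number is the least $c$ for which sets of size at most $c$ suffice to force a capture.

An *exit* of a vertex set $R$ is a vertex outside $R$ with an arc from $R$. Given $c$, call a set *buildable* if it has at most one vertex, or if it is the union of two sets already built and has at most $c$ exits.

**Lemma IV.8.** *If a finite directed graph has cop number and out-degree at most $c$, its vertex set is buildable.*

*Proof.* Write $\partial(R)$ for the number of exits of $R$. This is the size of $R$ together with its out-neighbours, minus $|R|$, so it is submodular:

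$$\partial(R\cup S)+\partial(R\cap S)\le\partial(R)+\partial(S).$$

Call a set *covered* if it is contained in a buildable set.

*Claim.* If $A_1,A_2$ are covered and $\partial(A_1\cup A_2)\le c$, then $A_1\cup A_2$ is covered.

Take buildable sets $B_i\supseteq A_i$. Choose $A_i^*$ to minimise $\partial$ among the sets between $A_i$ and $B_i$. Minimality and submodularity give

$$\partial(S\cap A_i^*)\le\partial(S)\ \text{ for }S\subseteq B_i,\qquad\partial(S\cup A_i^*)\le\partial(S)\ \text{ for }S\supseteq A_i.$$

By the first inequality, intersecting a construction of $B_i$ with $A_i^*$ gives a construction of $A_i^*$. Two uses of the second give $\partial(A_1^*\cup A_2^*)\le\partial(A_1\cup A_2)\le c$. Hence $A_1^*\cup A_2^*$ is buildable, which proves the claim.

The *territory* of a position $(X,u)$ is the set reachable from $u$ in $G-X$. We show that the territory of every position won by $c$ cops is covered, by induction on the number of rounds they need.

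Let $X'$ be their next set in a fastest winning strategy. Let $W$ be the set reachable from $u$ in $G-(X\cap X')$, which contains the territory. The set $W\setminus X'$ is the union of the territories of $(X',u')$ for $u'\in W\setminus X'$. Each is covered by induction, and any union of them has all its exits in $X'$. By the claim, $W\setminus X'$ is covered.

Now add the vertices of $W\cap X'$ one at a time. All exits remain in $X'$, so $W$ is covered.

Finally, the vertex set is the union of the territories of the positions $(\emptyset,u)$. Unions of these have no exits. So the vertex set is covered, and hence buildable. ∎

A node *survives* a step if it was active before the step and is not reset during it. A BT is *event-driven* if no node changes its status in a step that its active child survives. The standard memory nodes have this property.

**Theorem IV.9 (Finite libraries).** *Let $f$ be the ASM of an FSM, and put $\sigma=|\Sigma|$.*

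*(a) If $c\ge\max\{\operatorname{cn}(G_f),\sigma\}$, then $f\in\mathbf{BT}_{2c+1}$. The BT can be taken event-driven, without latches, and over a finite library depending only on $c$ and $\Sigma$.*

*(b) If $f\in\mathbf{BT}_k$ with $k\ge2$, then*

$$\operatorname{cn}(G_f)\le(2k+1)\,\sigma\,\Phi,\qquad\text{where }\ \Phi=(k+1)^{k(k+1)^{k\sigma}}.$$

*If the BT is event-driven, the bound holds with $\Phi=1$.*

*Proof.* (a) For each buildable $R$ and $u\in R$, we construct a subtree $T(R,u)$. It is started when the history before the current input has class $u$. At each step beginning with a class in $R$, it selects the action prescribed by $f$ and returns Running. At the first step beginning outside $R$, it ticks no leaf and returns the index of that class among the exits of $R$.

If $R=\{u\}$, use one node above the at most $\sigma$ Actions needed. It stores the current class, which takes at most $c+1$ values.

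If $R=R_1\cup R_2$, use a node with a child $T(R_i,w)$ for $w=u$ and for each exit $w$ of $R_1$ or $R_2$ that lies in $R$. In each case choose $i$ with $w\in R_i$. There are at most $2c+1$ children. The node starts the child for $u$ and remembers which child is running. When that child reports a class $w\in R$, the node starts the child for $w$. When it reports a class outside $R$, the node returns the index of that class.

By Lemma IV.8 we may take $R$ to be all of $G_f$, with $u$ the class of the empty history. Each node is described by a table of size bounded in terms of $c$ and $\sigma$, so only finitely many node types occur.

(b) A robber who leaves a strongly connected component never returns. It therefore suffices to catch a robber who stays in one such component $P$, and we may assume $|P|\ge2$. Add a node above the root that ticks it and returns Running. The new root is active after every step.

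Among nonempty histories with class in $P$, choose one with the most latches set. Call a history *admissible* if it extends this one and has class in $P$. Every class in $P$ has an admissible history, and all admissible histories have the same latch values. The list of statuses on the active path, which we call the *configuration*, therefore determines the class. We consider only admissible histories from now on.

*Contexts.* The *context* of an active node $z$ is the list of statuses of its proper ancestors. Suppose $z$ survives a step with input $x$. Each ancestor then receives Running from its active child, and its other children start from initial memory. Its new status is thus a function of its old status and $x$.

In this way each ancestor acts as a partial automaton with at most $k$ states. For a context $\alpha$ of $z$, let $O(\alpha)$ be the set of contexts obtained by applying one word, possibly empty, to all of these automata.

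There are $(k+1)^{k\sigma}$ partial automata on $\{1,\dots,k\}$, and a word acts on each in one of $(k+1)^k$ ways. So $|O(\alpha)|\le\Phi$, whatever the depth of $z$. In the event-driven case, $O(\alpha)=\{\alpha\}$.

*Three sets of classes.* Consider the histories after which $z$ is active with a context in $O(\alpha)$.

- Let $R(z,\alpha)$ be the set of their classes.
- Let $X(z,\alpha)$ be the set of classes in $P$ reached from them in one step during which $z$ is reset.
- Let $Y(z,\alpha)$ be the set of classes of those among them in which $z$ has no active child, or has one that was called from initial memory in the latest step.

When $z$ is reset, the new configuration is determined by the context, the input, and the value that $z$ returned before the reset. Whether $z$ is called before the reset at all is determined by the context and the input. Hence $|X(z,\alpha)|\le(k+1)\sigma\Phi$.

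A configuration contributing to $Y(z,\alpha)$ is determined by the context, the status of $z$ and the latest input. Hence $|Y(z,\alpha)|\le k\sigma\Phi$.

In any step $z$ either survives or is reset. So every arc within $P$ that starts in $R(z,\alpha)$ ends in $R(z,\alpha)\cup X(z,\alpha)$.

*The strategy.* Suppose the cops occupy $X(z,\alpha)$ and the robber is in $R(z,\alpha)$. They can achieve this at the root, where $R(z,\alpha)=P$. The cops now add $Y(z,\alpha)$, using at most $(2k+1)\sigma\Phi$ vertices in all.

If not caught, the robber is at some $u\in R(z,\alpha)$ outside both sets. Choose a history witnessing $u\in R(z,\alpha)$. Since $u\notin Y(z,\alpha)$, the node $z$ has an active child $z'$ after this history. Let $\alpha'$ be the context of $z'$, so that $u\in R(z',\alpha')$.

Every context in $O(\alpha')$ restricts to one in $O(\alpha)$. When $z'$ is reset, either $z$ is reset too, or $z$ survives with a newly started active child or with none. Therefore

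$$X(z',\alpha')\subseteq X(z,\alpha)\cup Y(z,\alpha).$$

The cops withdraw to $X(z',\alpha')$, which confines the robber to $R(z',\alpha')$. This restores the initial situation one level lower in the tree. The tree is finite, so the robber is eventually caught. ∎

For a fixed input set, the least $k$ that suffices for an event-driven BT is thus $\Theta(\operatorname{cn}(G_f))$. Making the tree larger cannot compensate for nodes that are too small.

As an example, consider a robot tracking its cell in the grid $\{0,\dots,r-1\}^2$, where $r\ge2$. It selects Charge at the origin and Patrol elsewhere. Each of its eight inputs gives a compass direction and a parity. The robot moves one cell in that direction if the coordinate to be changed has that parity and the target cell exists. This FSM is given by a diagram, since a move changes the parity.

Different cells give different classes. Of two cells, name them $q$ and $q'$ so that $q'$ exceeds $q$ in some coordinate. A shortest word taking $q$ to the origin does not take $q'$ there. Appending (west, even) makes the word nonempty and changes neither fact.

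Apart from loops, the state graph is therefore the grid with arcs in both directions. On such symmetric graphs the cop number is the treewidth plus one [21], and the $r\times r$ grid has treewidth $r$. Together with Theorem IV.9, this gives the following summary.

**Corollary IV.10.** *Over a fixed input set, a family of FSMs has equivalent modular BTs over a single finite library, without auxiliary variables, if and only if its state graphs have bounded cop number. The union of the classes*

$$\mathbf{BT}_2\subseteq\mathbf{BT}_3\subseteq\mathbf{BT}_4\subseteq\cdots$$

*is the set of all ASMs of FSMs. With eight inputs and two actions, no class equals this union. Hence infinitely many of the inclusions are strict, and no finite library suffices for all FSMs.*

## V. Conclusions and Future Work

We have shown that a modular extension of BTs can match FSMs only by paying in duplicated Actions, wide nodes or shared memory. For FSMs with distinct actions, the reactive rank determines the required size up to a polynomial when branching is bounded. Over fixed inputs, the cop number determines when a finite library suffices. These two parameters give a designer criteria for when a task is better left as an FSM.

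Several cases remain open. Our lower bounds do not cover trees whose idle subtrees keep recording every input. This can happen under general Parallel nodes, or with memory nodes that are still ticked after being preempted without a reset. It would also be useful to characterise the families expressible by finite libraries using only Success and Failure, and to find the true growth of the factor $\Phi$ in Theorem IV.9.
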